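# ShareTransfer: How Many Classes Does It Take to Learn Shared Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

When many classes rely on the same few features, one hopes to find these features from some of the classes and reuse them for the rest. We determine when this is possible, up to logarithmic factors. Suppose that $k$ classes are linearly separable using $s$ out of $d$ features. A learner commits to its features after seeing $n$ random classes, and then receives $q$ examples of every class. We prove that the minimax error on the full $k$-way problem is

$$\tilde\Theta\left(\min\left\{1,\ \frac{ks}{n\,\min\{n,q\}}\right\}\right).$$

In particular, about $\sqrt{ks}$ classes suffice to choose features for all $k$. Under a margin assumption, the optimal dependence on $k,n,q$ is attained in polynomial time. The final predictor is a tournament of linear predictors, and a single one provably cannot replace it. With $\tilde O(s)$ features, a single weight matrix requires $n=\tilde\Omega(k)$, even given unlimited examples.

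## 1 Introduction

A system that recognizes faces, products or words often fixes its features before most of its classes are known. Features are chosen using the classes at hand, and later classes are enrolled by recording the chosen features on some examples. The deployed system may have to tell apart far more classes than it was designed on.

Feature sharing offers an explanation of why this can work. Torralba et al. (2007) observed that the number of features needed grows slowly with the number of classes. Shalev-Shwartz, Wexler and Shashua (2011) introduced ShareBoost, and proved that it finds few shared features whenever an accurate weight matrix of small mixed norm exists. Their guarantee concerns the classes in the training set, and uses at least as many examples as there are classes. It leaves open whether the features are also shared by classes that took no part in selecting them.

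This question differs from ordinary generalization because every added class competes with all the others. Features that separate a typical pair of new classes, or a typical set of $n$ of them, may be useless for $k\gg n$ classes together.

We find the optimal tradeoff between the number $n$ of classes used for selection, the number $q$ of examples per enrolled class, and the number $k$ of classes served. Ignoring logarithmic factors, there are three conclusions.

1. Features selected on $n$ classes can serve $n^2/s$ classes, and no more. This needs no assumption of similarity between classes beyond the existence of $s$ shared features.
2. With $q\le n$ examples per class, they can serve $nq/s$ classes, and no more. This holds for every prediction rule, even if the selection uses unlimited data from its $n$ classes.
3. If the final predictor is a single weight matrix on about $s$ features, they can be guaranteed to serve only about $n$ classes. This covers softmax layers and nearest-class-mean rules.

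### 1.1 Formal problem statement

A *problem* consists of distributions $\mathcal D_1,\dots,\mathcal D_k$ over $[-1,1]^d$, one per class. The error of a predictor $h$ is

$$\mathrm{err}(h)=\frac1k\sum_{y=1}^k\ \mathbb P_{x\sim\mathcal D_y}[h(x)\ne y].$$

For $W\in\mathbb R^{k\times d}$, let $\|W\|_{\infty,0}$ be its number of non-zero columns and let $\|W\|_{\infty,1}=\sum_j\|W_{\cdot,j}\|_\infty$.

- The problem is *$s$-separable* if some $W^\star$ with $\|W^\star\|_{\infty,0}\le s$ satisfies $(W^\star x)_y>(W^\star x)_{y'}$ for all $y'\neq y$, almost surely over $x\sim\mathcal D_y$.
- It has *margin $1/B$* if some $W^\star$ with $\|W^\star\|_{\infty,1}\le B$ makes all these differences at least $1$.

We draw $q$ independent examples from each class and call them its *shots*. A learner with feature budget $T$ works in two stages.

**Selection.** The learner sees the shots of a uniformly random set $S\subseteq[k]$ of $n$ *source* classes. It chooses $I\subseteq[d]$ with $|I|\le T$.

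**Enrollment.** The learner sees the shots of all classes, restricted to $I$. It outputs a predictor that depends only on $x_I$.

A *machine* on a set of classes $G$ assigns an affine score $f_y$ to each $y\in G$ and predicts a class of highest score. We count a *mistake* on $(x,y)$ unless $f_y(x)$ is strictly the highest. The letters $c$ and $C$ denote positive universal constants.

### 1.2 Related Work

The theory of learning to learn (Baxter, 2000; Maurer et al., 2016; Aliakbarpour et al., 2024) shows that a representation fitted to many random tasks works on a new task from the same distribution. A single $k$-way task already contains $k$ classes, so these results do not apply when $n<k$. Tripuraneni et al. (2020) transfer to other kinds of tasks under a diversity assumption, which we do not make.

The closest work is that of Galanti et al. (2022a,b). They also sample the source classes at random, and they bound the error of the nearest-class-mean rule on $k$ new classes. Their bounds multiply a deviation of order $n^{-1/2}$ by $k$, so they need more source classes than target classes. They also rely on classes being concentrated around their means. Zheng et al. (2018) extrapolate the accuracy of a fixed rule to more classes, without learning the features. We know of no earlier distribution-free guarantee for learned features with $n\ll k$, nor of a matching lower bound.

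Our predictor interpolates between a single machine and the all-pairs reduction; see Daniely et al. (2012) for a comparison of the two. It is evaluated by elimination, as in Platt et al. (1999). The selection stage combines the column rule of ShareBoost with a standard boosting analysis (Freund and Schapire, 1997). The key step of the upper bound is a one-sided form of the coupling argument of Marton (1986).

The main lower bound uses moment matching, as developed for estimating support size (Raskhodnikova et al., 2009; Valiant and Valiant, 2011; Wu and Yang, 2019). The explicit weights adapt the dual polynomial of Špalek (2008). What is new is a separable multiclass problem in which this device hides a necessary feature.

## 2 The ShareTransfer Algorithm

Assume that $8\le n\le k$. For a matrix $W$ with one row per source class, define

$$\Psi(W)=\ln\sum_{(x,y)}\ \sum_{y'\in S\setminus\{y\}}e^{(Wx)_{y'}-(Wx)_y},$$

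where $(x,y)$ ranges over the source shots. Write $\nabla_j\Psi$ for the $j$-th column of its gradient. The hinge loss of a machine on $(x,y)$ is $\max_{y'\ne y}(1+f_{y'}(x)-f_y(x))_+$.

**Algorithm 1: ShareTransfer**

1. Set $W=0$, $I=\emptyset$ and $T=\lceil16B^2\ln(n^2q)\rceil$.
2. Repeat $T$ times: choose $j$ maximizing $\|\nabla_j\Psi(W)\|_1$, add $j$ to $I$, and subtract $\frac1{4B}\,\mathrm{sgn}(\nabla_j\Psi(W))$ from $W_{\cdot,j}$.
3. Shuffle all $k$ classes and cut them into blocks $P_1,\dots,P_m$ of size $\lfloor n/8\rfloor$. The last block may be smaller.
4. For each $i<j$, fit a machine on the *group* $P_i\cup P_j$ by minimizing the total hinge loss on its shots, using only the features in $I$.
5. To predict, start with $i=1$. For $j=2,\dots,m$, run the machine of $P_i\cup P_j$ and set $i$ to the block of the winning class. Output the last winner.

Step 4 solves $O(k^2/n^2)$ linear programs and stores $O(k^2T/n)$ weights. A prediction reads at most $T$ features and takes $O(kT)$ operations, as a single machine would.

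## 3 Variants of ShareTransfer

### 3.1 Exact Enrollment

Step 4 can minimize the number of mistakes instead of the hinge loss. We call Steps 3–5 with this change *exact enrollment*. It is not efficient, but it needs no margin.

### 3.2 Fresh Target Classes

The source and the target may be independent uniformly random subsets, of sizes $n\le k$, of a population of $K\ge k$ classes. For large $K$, all target classes are then new. Theorems 1 and 2 hold unchanged in this setting, with no dependence on $K$. Their proofs use only that each group is a uniformly random subset of the population, independent of the source.

## 4 Non-Linear Prediction Rules

Enrollment does not require the features to be coordinates of $x$. Let $\Phi$ be any finite family of maps from objects to $\mathbb R^T$. The first stage may choose any $\phi\in\Phi$, after which the machines act on $\phi(x)$.

Selecting $T$ coordinates, or $T$ decision stumps from a pool of $d$, gives $\ln|\Phi|\le T\ln d$. A network with $p$ parameters stored at fixed precision gives $\ln|\Phi|=O(p)$. We state the generalization bound for an arbitrary family.

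## 5 Analysis

All proofs appear in the appendix. We begin with a generalization bound across classes, which makes no assumption on the problem. Let $\hat e(\phi)$ be the least fraction of mistakes that a machine on $S$, acting on $\phi(x)$, makes on the source shots.

**Theorem 1.** *Let $8\le n\le k$, and let the first stage choose $\phi\in\Phi$ by any rule. Exact enrollment returns a predictor $h$ with*

$$\mathbb E\,\mathrm{err}(h)\le C\,\frac kn\left(\mathbb E\,\hat e(\phi)+\frac{\ln(n|\Phi|)}{n}+\frac{T\ln(nq)}{q}\right).$$

The expression in parentheses has the usual form for learning a representation from $n$ tasks. The price of separating all $k$ classes at once is the factor $k/n$. Given a margin, a similar bound is attained efficiently.

**Theorem 2.** *On a problem with margin $1/B$, ShareTransfer runs in time polynomial in $k,q,d,B$, selects at most $T=\lceil16B^2\ln(n^2q)\rceil$ features, and satisfies*

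$$\mathbb E\,\mathrm{err}(h)\le C\,\frac kn\left(\frac{BT\ln(2d)}{n}+\frac{T\ln(nq)}{q}\right).$$

For fixed $B$, error $\epsilon$ is therefore reached with $n,q=\tilde O(\sqrt{k/\epsilon})$, provided this $n$ is at most $k$. Our next result shows that neither term can be avoided.

**Theorem 3.** *Let $k$ be even, $1\le n\le k/4$, $q\ge1$ and $C\ln^2k\le s\le T\le d/8$. For every learner with budget $T$ there is an $s$-separable problem on which*

$$\mathbb E\,\mathrm{err}(h)\ge c\,\min\left\{1,\ \frac{ks}{n^2}+\frac{ks}{nq\ln^2(ks)}\right\}.$$

*This holds even if the learner is given the distributions of the source classes, and sees all $d$ features of the shots during enrollment.*

The learner here has unlimited computing power and may keep an eighth of all the features. The problems that give the second term have margin $\Omega(1/\sqrt s)$. So the second term of Theorem 2 is also optimal in $B$, up to logarithmic factors. We do not know the best power of $B$ in its first term.

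Applying Theorem 1 to any $s$ features that separate the source shots gives the matching upper bound.

**Corollary 1.** *In the range of Theorem 3, the minimax expected error over $s$-separable problems equals*

$$\min\left\{1,\ \frac{ks}{n\min\{n,q\}}\right\}$$

*up to factors polylogarithmic in $k,d,q$.*

Finally, although the problem is solved perfectly by one machine, the learner cannot afford to use one machine.

**Corollary 2.** *Let $k,s,T,d$ be as in Theorem 3, and let $n\le c\,ks/(T\ln^3(kd))$. For every rule that selects at most $T$ features from the source distributions, there is an $s$-separable problem on which even the best machine on the selected features has expected mistake probability at least $c$.*

## 6 Feature Sharing Across Classes: Illustrative Examples

The two terms of Theorem 3 come from two different obstacles. We describe them informally here.

The first is *twins*. Two twin classes agree on every feature except one. Each looks random on its own, so the distinguishing feature can be found only if both are in the source. This happens with probability about $(n/k)^2$. One feature can therefore be essential to $(k/n)^2$ pairs and still go unnoticed. With $s$ such features, a fraction $ks/n^2$ of the classes is affected.

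The second is *a rule with exceptions*. Split the classes into two sides. Each example names two candidate labels, one from each side, and carries a random-looking tag. One secret bit of the tag says which side wins. However, each class keeps a list of about $s/\log(ks)$ exceptional tags on which it loses regardless of that bit. A weight matrix on $s$ features can store all these lists.

We arrange that the rule is right on half of the examples, so the secret bit is uncorrelated with the label. Exceptional tags recur, whereas a constant fraction of the examples carry tags that occur only once. On these examples the secret bit is indispensable.

The learner could detect the bit by comparing repeated tags with unrepeated ones. To prevent this, we give the tags a range of frequencies, chosen so that the bit looks unbiased among tags seen once, among tags seen twice, and so on. It then stays hidden until nearly $ks$ tagged examples have been seen.

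If each class has about $\epsilon q$ tagged examples of total probability $\epsilon$, a constant fraction of them escape the shots. The source contains only about $n\epsilon q$ of them. The bit thus remains hidden up to $\epsilon\approx ks/(nq)$.

## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.
- J. Baxter. A model of inductive bias learning. *JAIR*, 2000.
- A. Daniely, S. Sabato and S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. *NIPS*, 2012.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- T. Galanti, A. György and M. Hutter. On the role of neural collapse in transfer learning. *ICLR*, 2022a.
- T. Galanti, A. György and M. Hutter. Generalization bounds for few-shot transfer learning with pretrained classifiers. Preprint, 2022b.
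- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.
- A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.
- J. Platt, N. Cristianini and J. Shawe-Taylor. Large margin DAGs for multiclass classification. *NIPS*, 1999.
- S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.
- S. Shalev-Shwartz, Y. Wexler and A. Shashua. ShareBoost: efficient multiclass learning with feature sharing. *NIPS*, 2011.
- R. Špalek. A dual polynomial for OR. Preprint, 2008.
- A. Torralba, K. Murphy and W. Freeman. Sharing visual features for multiclass and multiview object detection. *IEEE TPAMI*, 2007.
- N. Tripuraneni, M. Jordan and C. Jin. On the theory of transfer learning: the importance of task diversity. *NeurIPS*, 2020.
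- G. Valiant and P. Valiant. Estimating the unseen. *STOC*, 2011.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- C. Zheng, R. Achanta and Y. Benjamini. Extrapolating expected accuracies for large multi-class problems. *JMLR*, 2018.

## A Proofs

### A.1 Proof of Theorem 1

A family $\mathcal A$ of sets is *hereditary* if it is closed under taking subsets. For non-empty $\mathcal A$, let $\mathrm{del}(G,\mathcal A)=\min_{A\in\mathcal A}|G\setminus A|$. This quantity is non-decreasing in $G$.

The first lemma says that a hereditary property of the source holds for a fresh set of comparable size after a few deletions. The number of deletions does not grow with $n$.

**Lemma 1.** *Let $\mathcal A_1,\dots,\mathcal A_R$ be hereditary families of subsets of $[K]$. Let $S$ be a uniform $n$-subset, and let $\iota$ be a random index such that $S\in\mathcal A_\iota$ always. If $G$ is a uniform subset of size $g\le n/4$, independent of $(S,\iota)$, then*

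$$\mathbb E\,\mathrm{del}(G,\mathcal A_\iota)\le2\ln(2R).$$

**Proof.** First fix a hereditary family $\mathcal A$ that contains a fraction $\alpha>0$ of the $n$-subsets. Let $\mu$ include each element independently with probability $p=n/(2K)$. A $\mu$-random set has size at most $n$ with probability at least $1/2$. Given such a size, it can be drawn as a random subset of a uniform $n$-set. Hence $\mu(\mathcal A)\ge\alpha/2$.

Let $X$ have law $\mu$ conditioned on $\mathcal A$, and put $p_i=\mathbb P[i\in X\mid X\cap[i-1]]$. The chain rule for relative entropy gives

$$\sum_i\mathbb E\,\mathrm{kl}(p_i\|p)=\ln\frac1{\mu(\mathcal A)}\le\ln\frac2\alpha,$$

where $\mathrm{kl}$ is the divergence between Bernoulli laws. Relative entropy dominates squared Hellinger distance, so

$$\mathrm{kl}(p_i\|p)\ge(\sqrt p-\sqrt{p_i})^2=\frac p2-p_i+\frac12(\sqrt p-2\sqrt{p_i})^2.$$

In particular, $\mathrm{kl}(p_i\|p)\ge(p/2-p_i)_+$.

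Take independent uniform $U_1,\dots,U_K\in[0,1]$. Generate $X$ in order by including $i$ when $U_i\le p_i$, and let $Y=\{i:U_i\le p/2\}$. Since $X\in\mathcal A$,

$$\mathbb E\,\mathrm{del}(Y,\mathcal A)\le\mathbb E|Y\setminus X|=\sum_i\mathbb E(p/2-p_i)_+\le\ln(2/\alpha).$$

The size of $Y$ is binomial with mean $n/4$, so it is at least $\lfloor n/4\rfloor\ge g$ with probability at least $1/2$. Given its size, $Y$ is uniform. By monotonicity,

$$\mathbb E\,\mathrm{del}(G,\mathcal A)\le2\ln(2/\alpha).\tag{1}$$

Now let $\alpha_i$ be the fraction of $n$-subsets in $\mathcal A_i$. Then

$$\mathbb E[1/\alpha_\iota]\le\sum_{i:\alpha_i>0}\mathbb P[S\in\mathcal A_i]/\alpha_i\le R.$$

Apply (1) conditionally on $(S,\iota)$, and then use Jensen's inequality. ∎

For a machine $f$ on $G$, let $M(f)$ be its number of mistakes on the shots of $G$. Let $E(f)=\sum_{y\in G}\mathbb P_{x\sim\mathcal D_y}[f\text{ makes a mistake on }(x,y)]$. The next lemma is a standard relative deviation bound. We prove it because the shots are not identically distributed.

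**Lemma 2.** *Fix $G$ of size $g$. With the supremum taken over all $\phi\in\Phi$ and all machines on $G$ acting on $\phi(x)$,*

$$\mathbb E\sup_f\,[qE(f)-3M(f)]\le4\ln|\Phi|+4g(T+1)\ln(g^2q+1).$$

**Proof.** Let $\ell_i(f)$ indicate a mistake on the $i$-th shot, and define $\ell_i'(f)$ likewise on an independent copy of the shots. The left-hand side is at most

$$\mathbb E\sup_f\sum_i\big[2(\ell_i'-\ell_i)-\ell_i'-\ell_i\big]\le2\,\mathbb E\sup_f\sum_i(2\varepsilon_i-1)\ell_i.$$

Here the $\varepsilon_i$ are independent uniform signs, introduced by swapping each shot with its copy at random.

Since $\mathbb E\,e^{(2\varepsilon_i-1)/2}=e^{-1/2}\cosh1\le1$, the last expectation is at most $2\ln\Pi$, where $\Pi$ bounds the number of mistake patterns. For fixed $\phi$, a pattern is determined by which of at most $g^2q$ linear forms in $g(T+1)$ parameters are positive. Sauer's lemma gives $\Pi\le|\Phi|(g^2q+1)^{g(T+1)}$. ∎

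**Proof of Theorem 1.** Let $f_G$ be the machine fitted to the group $G$. If the true class wins in every group that contains it, the tournament outputs it. There are at most $17k/n$ blocks, and hence at most $145k^2/n^2$ groups. Therefore

$$\mathbb E\,\mathrm{err}(h)\le\frac{145k}{n^2}\,\max_{i<j}\mathbb E\,E(f_{P_i\cup P_j}).\tag{2}$$

Each group $G=P_i\cup P_j$ is a uniform set of a fixed size at most $n/4$. It is independent of the shots and of the first stage.

Condition on all the shots. Let $M_\phi(A)$ be the least number of mistakes of a machine on $A$ acting on $\phi(x)$. For $\phi\in\Phi$ and $\Delta\in\{0,\dots,n\}$, the family

$$\mathcal A_{\phi,\Delta}=\{A:M_\phi(A)\le q\Delta\}$$

is hereditary. The source belongs to it for the chosen $\phi$ and $\Delta=\lceil n\hat e(\phi)\rceil$.

A machine on $G\cap A$ extends to $G$ by giving the remaining classes sufficiently negative constant scores. This adds at most $q$ mistakes per added class. So $M_\phi(G)/q\le\Delta+\mathrm{del}(G,\mathcal A_{\phi,\Delta})$. Applying Lemma 1 and averaging over the shots gives

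$$\mathbb E\,M(f_G)/q\le n\,\mathbb E\,\hat e(\phi)+1+2\ln\big(2(n+1)|\Phi|\big).$$

By Lemma 2,

$$\mathbb E\,E(f_G)\le\frac3q\,\mathbb E\,M(f_G)+\frac{4\ln|\Phi|+n(T+1)\ln(n^2q)}q.\tag{3}$$

Substituting into (2) proves the theorem. ∎

### A.2 Proof of Theorem 2

Restrict $W^\star$ to the source rows. The gradient $\nabla\Psi(W)$ is a convex combination of the matrices $(e_{y'}-e_y)x^\top$, so $\langle\nabla\Psi(W),W^\star\rangle\le-1$. Hölder's inequality gives $\max_j\|\nabla_j\Psi(W)\|_1\ge1/B$.

One update changes each exponent in $\Psi$ by at most $1/(2B)$. By Hoeffding's lemma, it decreases $\Psi$ by at least

$$\frac1{4B^2}-\frac1{8B^2}=\frac1{8B^2}.$$

Since $\Psi(0)\le\ln(n^2q)$, at the end $\Psi(W)\le-T/(16B^2)$. Thus all margins on the source shots are at least $T/(16B^2)$, while $\|W\|_{\infty,1}\le T/(4B)$. After rescaling, the margins are at least $1$ and the norm is at most $4B$.

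Let $\mathcal A_I$ consist of the sets of classes whose shots are separated with margins at least $1$ by a matrix supported on $I$ of norm at most $4B$. These families are hereditary, at most $d^T$ sets $I$ can be selected, and $S\in\mathcal A_I$.

Given $A\in\mathcal A_I$, use its matrix on $G\cap A$, and give the classes of $G\setminus A$ the constant score $-4B-1$. The other scores lie in $[-4B,4B]$. So the hinge loss is zero on the shots of $G\cap A$, and at most $8B+2$ on every other shot. Hinge loss bounds the number of mistakes, and Lemma 1 yields

$$\mathbb E\,M(f_G)/q\le(8B+2)\cdot2\ln(2d^T).$$

A margin requires $B\ge1/2$. Equations (2) and (3), with $|\Phi|\le d^T$, complete the proof. ∎

### A.3 Proof of Theorem 3

It suffices to prove each of the two terms separately. Put $r=\lfloor s/4\rfloor$. Fix codewords $c_1,\dots,c_k\in\{\pm1\}^r$ with pairwise inner products at most $r/2$. Random codewords have this property with positive probability, because $k^2e^{-r/8}<1$.

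#### The term $ks/n^2$

Let $D=\lfloor k^2/(2n^2)\rfloor$. Form $P=\min\{k/2,\lfloor s/2\rfloor D\}$ disjoint pairs of classes. Divide them into at most $\lfloor s/2\rfloor$ types, with at most $D$ pairs per type. Type $i$ receives an independent uniform index $j_i\in[d-r]$.

Each class is a point mass. The two classes in a pair of type $i$ sit at $(c,z)$ and $(c,z')$. Here $c$ is a codeword reserved for the pair, $z\in\{\pm1\}^{d-r}$ is uniform and independent across pairs, and $z'$ is $z$ with coordinate $j_i$ flipped. An unpaired class sits at $(c,0)$ with its own codeword.

Give a paired class of type $i$, located at $(c,z)$, the score $4\langle c,\tilde c\rangle/r+z_{j_i}\tilde z_{j_i}$ on input $(\tilde c,\tilde z)$. For an unpaired class, omit the second summand. The correct class scores at least $4$ and every other class at most $3$. The problem is therefore $s$-separable.

With probability at least $1-D(n/k)^2\ge1/2$, no pair of type $i$ lies inside $S$. For any such $S$, the source distributions are independent of $j_i$. Hence the corresponding feature is selected with probability at most $T/(d-r)\le1/4$. If it is not selected, one class in every pair of type $i$ is misclassified. Thus

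$$\mathbb E\,\mathrm{err}(h)\ge\frac{3P}{8k}\ge c\min\{1,ks/n^2\},$$

and some fixed problem attains this bound.

#### The term $ks/(nq\ln^2(ks))$

We first construct the frequencies of the tags.

**Lemma 3.** *For $J\ge1$, let $\Omega=\{0,\frac12,1^2,2^2,\dots,J^2\}$. There are non-zero reals $(a_w)_{w\in\Omega}$ such that $\sum_w|a_w|=1$, $a_0\ge1/10$, and $\sum_wa_ww^t=0$ for $t=0,\dots,J$.*

**Proof.** Let $b_w=\prod_{w'\in\Omega\setminus\{w\}}(w-w')^{-1}$. By Lagrange interpolation on $J+2$ nodes, $\sum_wb_ww^t=0$ for $t\le J$. Direct calculation gives

$$\left|\frac{b_{1/2}}{b_0}\right|=\prod_{i=1}^J\Big(1-\frac1{2i^2}\Big)^{-1}\le\frac1{1-\pi^2/12}<5.7$$

and

$$\left|\frac{b_{i^2}}{b_0}\right|=\frac{(J!)^2}{(i^2-\frac12)(J-i)!\,(J+i)!}\le\frac2{i^2}.$$

So $\sum_w|b_w|\le10|b_0|$. Normalize, choosing the sign so that $a_0>0$. ∎

**The construction.** Set

$$\Lambda=\ln(ks),\qquad V=\frac r{10^4\Lambda},\qquad N=kV,\qquad J=\lceil\log_2N\rceil,$$

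$$\lambda=\min\Big\{q,\frac N{12Jn}\Big\},\qquad Q=100q.$$

If the constant in $s\ge C\ln^2k$ is large enough, then $V\ge\Lambda$ and $J\le2\Lambda$.

Assign each class a side $\sigma(y)\in\{\pm1\}$, with $k/2$ classes per side. Choose a secret index $j^\star\in[d-3r]$ uniformly.

A *tag* for side $\sigma$ is a triple $(u,v,z)$. Its *rival* $u$ is a class of side $-\sigma$, its *identifier* is $v\in\{\pm1\}^r$, and $z\in\{\pm1\}^{d-3r}$. The tag is *regular* if $z_{j^\star}=\sigma$, and *exceptional* otherwise. Each class receives a list of tags through the following independent draws.

- For each side and each $w\in\Omega\setminus\{0\}$, create $\mathrm{Poi}(N|a_w|/w)$ *shared* tags of weight $w$. They are uniform regular tags if $a_w>0$, and uniform exceptional tags if $a_w<0$.
- Each class receives $\mathrm{Poi}(\lambda w/N)$ copies of each shared tag of weight $w$ on its side.
- Each class also receives $\mathrm{Poi}(\lambda a_0)$ *private* tags, which are fresh uniform regular tags for its side.

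Separately created tags are treated as distinct even if their values coincide. A class *owns* the tags in its list. The expected length of a list is $\lambda$.

A tag $(u,v,z)$ owned by $y$ defines the example $(c_{y_+},c_{y_-},v,z)$ with label $y$. Here $y_+$ and $y_-$ are the members of $\{y,u\}$ on the positive and negative sides. The *plain* example of $y$ has $c_y$ in the code block of its own side and zeros elsewhere.

Class $y$ has $Q$ slots, and $\mathcal D_y$ is uniform over the slots. If its list has length at most $Q$, the listed examples occupy the first slots and the plain example fills the rest. Otherwise all slots are plain. Write $\omega$ for the whole random construction, including $j^\star$.

**Lemma 4.** *With probability at least $0.99$, the problem is $s$-separable and has margin $1/(17+4\sqrt r)$. The same holds if one more uniform private tag is added.*

**Proof.** Let $X_u$ be the collection of exceptional tags with rival $u$. The negative $a_w$ have total mass $1/2$, and all positive weights $w$ are at least $1/2$. So $|X_u|$ is Poisson with mean at most $2V$. With probability at least $1-k2^{-12V}$, all the $X_u$ have size at most $12V$.

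Condition on everything except the identifiers, and assume this event. Let $g_u$ be the sum of the identifiers in $X_u$, divided by $r$. For a tag $\tau$ with identifier $v$, the difference $\langle g_u,v\rangle-\mathbf 1[\tau\in X_u]$ is $1/r$ times a sum of at most $12Vr$ independent signs. By Hoeffding's inequality,

$$\big|\langle g_u,v\rangle-\mathbf 1[\tau\in X_u]\big|\le1/8\tag{4}$$

fails with probability at most $2e^{-r/(1536V)}\le2(ks)^{-6}$. The same bound applies to the event that a given coordinate of $g_u$ exceeds $1/\sqrt r$ in absolute value.

The expected number of tags is at most $4N+k\lambda+1\le(ks)^2$. By a union bound, with overall probability at least $0.99$, (4) holds for all classes and tags, and $\|g_u\|_\infty\le1/\sqrt r$ for all $u$.

On an input $(x^+,x^-,v,z)$, give class $y$ the score

$$f_y=\frac8r\langle c_y,x^{\sigma(y)}\rangle+\sigma(y)z_{j^\star}-4\langle g_y,v\rangle.$$

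This matrix uses at most $3r+1\le s$ features and has norm at most $17+4\sqrt r$. Consider a tagged example with owner $y$ and rival $u$.

- If the tag is regular, then $f_y\ge8.5$ and $f_u\le7.5$.
- If it is exceptional, then $f_y\ge6.5$ and $f_u\le5.5$.
- In both cases, every other class scores at most $5.5$.

On a plain example, the correct class scores $8$ and the others at most $4$. ∎

**Lemma 5.** *For every fixed source $S$, the feature $z_{j^\star}$ is selected with probability at most $1/2$.*

**Proof.** Fix $j^\star$. Reveal every tag that occurs in a source list, together with the source owners of its copies. These data determine the source distributions. By the marking theorem, they form a Poisson process (Last and Penrose, 2017).

Consider a side containing $n'$ source classes, and put $\rho=n'\lambda/N\le1/(12J)$. A shared tag of weight $w$ occurs $\mathrm{Poi}(\rho w)$ times in their lists. The expected numbers of regular and exceptional tags that occur exactly $l\ge1$ times are therefore

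$$\mu_l^\pm=N\rho\sum_{w:\,\pm a_w>0}|a_w|\,\frac{e^{-\rho w}(\rho w)^{l-1}}{l!}.$$

With $0^0=1$, the term $w=0$ accounts exactly for the private tags. Given the side, $l$ and $z_{j^\star}$, the owners and all other parts of the tag are uniform.

Replace both $\mu_l^+$ and $\mu_l^-$ by their average, on both sides. In the resulting process $z$ is uniform, so its law does not depend on $j^\star$.

The total variation distance between two Poisson processes is at most the $L_1$ distance between their intensities, as one sees by coupling their common part. One side contributes $\sum_l|\mu_l^+-\mu_l^-|$ to that distance. Expand $e^{-\rho w}$ in a power series. By Lemma 3, all terms of degree at most $J$ in $w$ cancel. Since $w\le J^2$,

$$\begin{aligned}
\sum_{l\ge1}|\mu_l^+-\mu_l^-|
&\le N\rho\sum_{t>J}(\rho J^2)^t\sum_{\substack{i\ge0,\ l\ge1\\ i+l-1=t}}\frac1{i!\,l!}\\
&\le N\rho\sum_{t>J}\frac{(J/6)^t}{t!}
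\le N\rho\sum_{t>J}(e/6)^t
\le N\rho\,2^{-J}\le\frac1{12}.
\end{aligned}$$

Under the averaged process, the secret feature is selected with probability at most $T/(d-3r)\le1/4$. Under the true process, this probability is at most $1/4+2/12\le1/2$. ∎

**Completing the proof.** Call $\omega$ *valid* if it satisfies the conclusion of Lemma 4. For a private tag $\xi$ in $\omega$, taken together with its owner, let $F(\xi,\omega)$ be the probability that the learner misclassifies the example of $\xi$. Set $F(\xi,\omega)=0$ if $\omega$ is invalid or the owner's list is longer than $Q$.

Each slot has mass $1/(kQ)$. Given $j^\star$, the private tags form a Poisson process of total intensity $k\lambda a_0$. The Mecke formula, which on a finite space follows from $\mathbb E[Z\psi(Z)]=\theta\,\mathbb E\,\psi(Z+1)$ for $Z\sim\mathrm{Poi}(\theta)$, gives

$$\mathbb E\big[\mathbf 1_{\text{valid}}\,\mathrm{err}(h)\big]\ge\frac1{kQ}\,\mathbb E\sum_{\xi\text{ private}}F(\xi,\omega)=\frac{\lambda a_0}Q\,\mathbb E\,F(\xi,\omega+\xi).\tag{5}$$

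On the right, $\xi$ is an additional uniform private tag, with a uniform owner $y$ and rival $u$.

Let $\xi'$ be its mirror image: exchange the owner and the rival, and flip $z_{j^\star}$. Given $\omega$, the tags $\xi$ and $\xi'$ have the same law. Their examples have different labels and differ only in the secret feature.

Run the learner on $\omega$, on $\omega+\xi$ and on $\omega+\xi'$. Use the same source, the same slot indices for the shots, and the same internal randomness. Append the additional tag to the end of its owner's list. Let $\mathcal E$ be the event that:

1. neither $y$ nor $u$ is in $S$, and the run on $\omega$ does not select the secret feature;
2. the lists of $y$ and $u$ in $\omega$ are shorter than $Q$;
3. no shot of $y$ or $u$ falls in that class's first slot after its list;
4. both $\omega+\xi$ and $\omega+\xi'$ are valid.

The pair $(y,u)$ is independent of the run on $\omega$, and each of its members is uniform on $[k]$. By Lemma 5, the first condition has probability at least $(1-2n/k)/2\ge1/4$. Each of the others fails with probability at most $0.02$. For the second this is Markov's inequality, for the third it follows from $q/Q=0.01$, and for the fourth it is Lemma 4. Hence $\mathbb P[\mathcal E]\ge1/6$.

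On $\mathcal E$, the learner has identical inputs in all three runs. It returns the same predictor, which ignores the secret feature and so misclassifies at least one of the two added examples. Therefore

$$2\,\mathbb E\,F(\xi,\omega+\xi)=\mathbb E\big[F(\xi,\omega+\xi)+F(\xi',\omega+\xi')\big]\ge\frac16.$$

By (5), some valid problem has expected error at least

$$\frac{\lambda}{12000\,q}\ge c\min\left\{1,\frac{ks}{nq\ln^2(ks)}\right\}.$$

This proves Theorem 3. ∎

### A.4 Proof of Corollary 2

Let $c_0$ be the constant $c$ of Theorem 3, and take $q=\lceil C_1T\ln(kd)\rceil$. Follow the given selection rule by fitting one machine on all $k$ classes, with the fewest mistakes on the shots.

Let $\mathrm{opt}(I)$ be the infimum of the mistake probability over machines on $I$. The set $I$ is independent of the shots, so the expected fraction of training mistakes is at most $\mathbb E\,\mathrm{opt}(I)$. Lemma 2, with $G=[k]$ and $|\Phi|\le(d+1)^T$, gives

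$$\mathbb E\,\mathrm{err}(h)\le3\,\mathbb E\,\mathrm{opt}(I)+\frac{4T\ln(d+1)+4k(T+1)\ln(k^2q+1)}{kq}.$$

For a large enough constant $C_1$, the last term is at most $c_0/2$.

If the constant in the assumption on $n$ is small enough, then $n\le k/4$ and $nq\ln^2(ks)\le ks$. Theorem 3 then supplies an $s$-separable problem with $\mathbb E\,\mathrm{err}(h)\ge c_0$. On that problem, $\mathbb E\,\mathrm{opt}(I)\ge c_0/6$. ∎
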